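# MULTI-ARMED BANDITS, STRONG SOLUTIONS AND NON-BROWNIAN FILTRATIONS

Claude

*Autonomous unpublished manuscript*

Consider a separable filtration that has the representation property with respect to a finite-dimensional Brownian motion. Suppose that, outside a null set of times, it is locally generated by this Brownian motion plus a drift. We prove that it is exactly the filtration of a multiparameter random time change of countably many independent Brownian motions. This covers every probability equivalent to Wiener measure. It also covers every weakly well-posed stochastic differential equation whose coefficients are locally Lipschitz on an open set where the solution spends almost all its time. The number of Brownian motions cannot be bounded: for each $m=2,3,\dots,\infty$, some strategy for $m$ Brownian arms has a filtration that fewer arms cannot generate.

**Table of contents**

1. Introduction
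2. Brownian clocks
3. Strong solutions
4. A discrete game
5. Approximating martingales
6. Proof of the main theorem
7. The number of arms
8. Future research

## 1. Introduction.

**1.1.** A weak solution of a stochastic equation may carry information for which no Brownian motion can account. The purpose of this paper is to show that, for a wide class of equations, the defect disappears once the noise is stored on the arms of a bandit. The arms are independent Brownian motions, each with its own clock. A gambler decides, from what he has seen, which clock to advance. The solution is called strong if both the process and the gambler's decisions are functions of the arms.

**1.2.** A small example shows why several arms help. Two fair bits $x,y$ are to be disclosed in two steps. Some earlier event dictates whether the first step discloses $x$, $y$ or $x+y$, modulo 2. If the two steps just read two successive bits from a tape, then the tape determines $(x,y)$ only when the earlier event is known as well. When that event depends in the same way on a still earlier one, and so on, the tape may determine nothing.

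Now take three arms carrying bits $a,b,c$, and set $x=a+b$ and $y=b+c$. Each of $x$, $y$ and $x+y$ can be disclosed first by pulling two of the arms. The outcome is the same function of the arms in all three cases, so the regress stops.

**1.3.** Mandelbaum [18] observed that the multiparameter formulation gives a strong solution of the diffusion bandit, for which only a weak solution was known. Later work showed how much lies behind this. Following the leader among $d$ Brownian arms produces Walsh's Brownian motion on $d$ rays. By Tsirelson's theorem ([20]; see also [1]), for $d\ge3$ this process exists in no Brownian filtration.

There are other such failures. Dubins, Feldman, Smorodinsky and Tsirelson [9] found a probability equivalent to Wiener measure whose filtration no Brownian motion generates. Émery and Schachermayer [11] obtained the same effect by a time change. Émery [10] studied filtrations that are Brownian after every positive time but need not be Brownian.

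**1.4.** It is natural to ask whether the strong solution of [18] is an accident of the index rule. The closest earlier results that we know are those of Bayraktar, Zhang and Zhang [4] and of Bobrowski and Pilipenko [5]. They construct diffusions on star graphs with one clock for each ray. Kurtz [16] represents Markov processes as multiparameter time changes, but his general representation is a weak one; see [17] for the distinction.

**1.5.** Our main result, Theorem 2, says that with countably many arms it suffices to be strong *locally*. It has two hypotheses on a separable filtration. Every martingale must be an integral with respect to a finite-dimensional Brownian motion $B$. And on random intervals covering almost all times, the new information must be that of $B$ plus a drift.

Nothing more is assumed about the exceptional times, and the drift may depend on the whole past. The conclusion is that the filtration equals that of a multiparameter time change. In particular, the filtration of [9] is generated by a bandit. So are the filtrations of uniformly elliptic diffusions whose coefficients are constant on each of finitely many polyhedra. The time change is obtained by a category argument, and we do not claim that it solves a prescribed rate equation.

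**1.6.** The second result, Theorem 10, extends to any number of parameters the fact that one Brownian clock does not always suffice. For each $m$ there is an explicit strategy for $m$ arms whose filtration cannot be produced with fewer arms, whatever their finite dimensions. The case $m=\infty$ shows that infinitely many arms are needed in Theorem 2.

**1.7.** Several ideas are borrowed. The card game of Section 4 was suggested by the representation of partitions through cosets [7] and by the randomization of products of permutations [15]. Category arguments for generators are familiar in ergodic theory. Section 7 compares copies driven by slightly different noises, as in [20]. Its example is modelled on Tsirelson's "bricks," described in [6].

**1.8.** The model is set up in Section 2, and the main theorem and its applications are in Section 3. The proof proceeds from a discrete game (Section 4), through approximations on a single time interval (Section 5), to the general case (Section 6). Section 7 uses only the definitions and Section 2, and may be read first.

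## 2. Brownian clocks.

**2.1.** All $\sigma$-fields are completed. Let $W=(W_i,\ i\in I)$ be finitely or countably many independent standard Brownian motions of finite dimensions, called *arms*. For $s\in[0,\infty]^I$ put
$$G(s)=\sigma\{W_i(u):u\le s_i,\ i\in I\}.$$
A *stopping point* is a random $S\in[0,\infty)^I$ with $\{S\le s\}\in G(s)$ for all $s$. The $\sigma$-field $G(S)$ consists of the events $A$ with $A\cap\{S\le s\}\in G(s)$ for all $s$.

A *time change* is a family $T(t)$, $t\ge0$, of stopping points whose coordinates increase continuously from 0. It is a *strategy*, in the sense of [18], if $\sum_iT_i(t)=t$.

Write $\theta_SW=(W_i(S_i+\cdot)-W_i(S_i),\ i\in I)$. Two facts will be used repeatedly.

2.1.A. $\theta_SW$ is a copy of $W$, independent of $G(S)$.

2.1.B. Let $K\subset K'\subset K\vee\sigma(\zeta)$. If $\zeta$ and $K'$ are conditionally independent given $K$, then $K'=K$.

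For 2.1.A, round finitely many coordinates of $S$ up to a grid, apply the independence of increments at each grid point, and let the mesh decrease. For 2.1.B, note that $1_A=P(A\mid K\vee\sigma(\zeta))=P(A\mid K)$ for $A\in K'$.

DEFINITION. A filtration $F=(F_t)$ is *generated by $m$ Brownian clocks* if, on an extension of the probability space, there are $m$ arms and a time change $T$ such that $F_t=G(T(t))$ for all $t$.

**2.2.** Let $F$ satisfy the usual conditions, and let $B$ be a $p$-dimensional $F$-Brownian motion. An *allocation* is a sequence $c=(c_1,c_2,\dots)$ of real predictable processes such that $c_ic_j=0$ for $i\ne j$ and $\sum_i\int_0^tc_i^2\,du<\infty$ for all $t$. When $c_i\neq0$ we say that arm $i$ is pulled with *gain* $c_i$. Put
$$M_i(t)=\int_0^tc_i\,dB,\qquad T_i(t)=\int_0^tc_i^2\,du .$$

Fix, once and for all, independent $p$-dimensional Brownian motions $\beta_i$ that are independent of $F_\infty$. Define $W^c=(W_i)$ by
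$$W_i(T_i(t))=M_i(t),\qquad W_i(T_i(\infty)+u)=M_i(\infty)+\beta_i(u), \tag{2.1}$$
where the second formula is used if $T_i(\infty)<\infty$. By Knight's theorem ([19], Section V.1), the $W_i$ are independent Brownian motions. Note that $W_i$ depends only on $c_i$, $B$ and $\beta_i$. It equals $\beta_i$ if arm $i$ is never pulled.

PROPOSITION 1. *Suppose that $F_\infty\subset\sigma(W^c)$. Then for every finite $F$-stopping time $R$, $T(R)$ is a stopping point and $F_R=G(T(R))$.*

PROOF. Put $S=T(R)$. The point $S$ and the arms stopped at $S$ are $F_R$-measurable. Apply Knight's theorem to the martingales $M_i(R+\cdot)-M_i(R)$, conditionally on any event of $F_R$. It shows that $\theta_SW$ is a copy of $W$ independent of $F_R$.

Let $A\in F_R$ and $A_s=A\cap\{S\le s\}$. By the preceding paragraph, the increments of $W$ after $s$ are independent of $G(s)\vee\sigma(A_s)$. Hence $P(A_s\mid W)=P(A_s\mid G(s))$. Since $A_s\in\sigma(W)$, it follows that $A_s\in G(s)$. Thus $S$ is a stopping point and $F_R\subset G(S)$.

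Finally, $G(S)\subset F_R\vee\sigma(\theta_SW)$, so 2.1.A and 2.1.B give equality. □

## 3. Strong solutions.

**3.1.** Assume that $F_\infty$ is countably generated up to null sets. The hypotheses of the main theorem are the following.

3.1.A. Every variable in $L^2(F_\infty)$ is a constant plus a stochastic integral with respect to $B$.

3.1.B. There are stopping times $S_a\le U_a$, $a=1,2,\dots$, such that the intervals $[S_a,U_a)$ cover $dt\times P$-almost every point. For each $a$ there is a predictable $h_a$, with $\int_0^t|h_a|^2du<\infty$ for all $t$, such that $X^a=B+\int h_a\,du$ has this property: for all $s<t$, the $\sigma$-fields
$$F_t\quad\text{and}\quad F_s\vee\sigma\{X^a_u-X^a_s:s\le u\le t\}$$
have the same trace on the event $\{S_a\le s,\ t<U_a\}$.

Under 3.1.A, $F_0$ is trivial and all martingales are continuous. Consequently all stopping times are predictable.

Let $e_1=(1,0,0,\dots)$ be the allocation that always pulls arm 1 with gain 1, and put $\|c\|^2=E\sum_i\int_0^\infty c_i^2\,du$. The allocations with $\|c-e_1\|<\infty$ form a complete metric space $\mathcal C$.

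THEOREM 2. *Assume 3.1.A and 3.1.B. For all $c$ in a dense $G_\delta$ subset of $\mathcal C$, we have $\sum_ic_i^2>0$ almost everywhere, $T$ is a time change for $W^c$, and*
$$F_t=G(T(t))\qquad\text{for all }t\ge0 .$$
*In particular, $F$ is generated by countably many Brownian clocks.*

For such a $c$, the Brownian motion is recovered from the arms by
$$B=\sum_i\int c_i^{-1}1_{\{c_i\ne0\}}\,dW_i(T_i).$$
The process $A=\sum_iT_i$ increases strictly and continuously to $\infty$. By Proposition 1, $T\circ A^{-1}$ is a strategy and generates the filtration $F_{A^{-1}}$.

REMARK. By density, $c$ can be taken as close to $e_1$ as we please. The expected total time spent on all the arms other than the first can therefore be made arbitrarily small.

**3.2.** Both hypotheses are preserved by an equivalent change of measure. Indeed, Girsanov's theorem changes $B$ by a drift and preserves the representation property ([19], Section VIII.1). Wiener measure satisfies 3.1.B with $S_1=0$, $U_1=\infty$ and $h_1=0$. Hence we have

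COROLLARY 3. *Under any probability equivalent to Wiener measure on $C([0,\infty),R^p)$, the filtration of the coordinate process is generated by countably many Brownian clocks.*

**3.3.** Consider next the equation
$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,\big(dB_t+h_t(X)\,dt\big),\qquad X_0=x_0\in R^k. \tag{3.1}$$
Here $b$ and $\sigma$ are Borel, and $h$ is a predictable functional of the path.

COROLLARY 4. *Suppose that (3.1) has a weak solution $(X,B)$, that uniqueness in law holds, and that $\int_0^t|h_u(X)|^2du<\infty$ for all $t$. Suppose also that there is an open set $O\subset(0,\infty)\times R^k$ such that*

*(i) on each compact box in $O$, $b$ and $\sigma$ are bounded and are Lipschitz in $x$, uniformly in $t$;*

*(ii) almost surely, $(t,X_t)\in O$ for almost all $t$.*

*Then the filtration of $(X,B)$ is generated by countably many Brownian clocks.*

PROOF. By Cherny's theorem [8], uniqueness in law for $X$ implies uniqueness of the joint law of $(X,B)$. Suppose that $P=(P_1+P_2)/2$ on $F_\infty$ and that $B$ is a local martingale under $P_1$ and $P_2$. Each $P_j$ is absolutely continuous with respect to $P$. So under $P_j$ the process $B$ is a Brownian motion and (3.1) holds, whence $P_j=P$. By the theorem of Jacod and Yor [14], this extremality is equivalent to 3.1.A. In particular the filtration is continuous, and $F_t$ is generated by the path of $(X,B)$ up to $t$.

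For each rational open box $(q,q')\times K$ with closure in $O$, let
$$S=q,\qquad U=q'\wedge\inf\{u\ge q:X_u\notin K\}.$$
By (ii), these countably many intervals cover almost all times. On $\{S\le s,\ t<U\}$, the path of $X$ on $[s,t]$ agrees with the solution of an equation with Lipschitz coefficients, started at $X_s$ and driven by $B+\int h\,du$. It is therefore a function of $X_s$ and the increments of this driver. Subtracting $\int h\,du$ recovers the increments of $B$. This verifies 3.1.B. □

Corollary 4 applies when $\sigma$ is the identity, $b=0$ and $h$ is an arbitrary bounded predictable functional. It also applies when $h=0$, $\sigma$ is invertible, and $b,\sigma$ are constant on each of finitely many polyhedra partitioning $R^k$. Uniqueness in law is then due to Bass and Pardoux [3], and the faces are occupied for zero time.

Rank-based diffusions with positive variances are of the latter type. Their Itô equations are solved strongly in [13] up to the first triple collision. The multiparameter solution exists for all time.

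Walsh's process on finitely many rays is also covered by Theorem 2. Condition 3.1.A is proved in [2], and 3.1.B holds from each rational time until the next visit to the origin.

## 4. A discrete game.

**4.1.** Fix positive integers $b,m,N$, a finite set $\mathcal R$ and $\theta>0$. A *card* has a face $(e,r)\in Z_2\times\mathcal R$. Whenever a card is turned, its face is independent of the past and its *bit* $e$ is fair.

A *mixture* is a probability vector on the colours $\{1,\dots,N\}$ with entries in $2^{-b}Z$. A *split* of a mixture $y$ is a map $w$ on $\mathcal R$ such that $y+w(r)$ and $y-w(r)$ are mixtures for every $r$.

The game starts from a mixture $y_0$. Step $j=1,\dots,m$ has three parts.

4.1.A. An opponent, who may use any past information, names a split $w_j$ of $y_{j-1}$.

4.1.B. The player turns some cards, one after another. He then selects one more unturned card and a bit $o$.

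4.1.C. A face $(e_j,r_j)$ is drawn. The selected card is turned and shows $(e_j+o,r_j)$. The new mixture is $y_j=y_{j-1}+(-1)^{e_j}w_j(r_j)$.

The player wants a colour that is a fixed function of the cards, yet has law $y_m$ given the play, whatever the opponent does.

PROPOSITION 5. *There are a finite set of cards, a colour $f$ that is a function of $y_0$ and their faces, and a rule for the player, with the following property. Against any opponent, the player gives up with probability less than $\theta$. If he does not give up, then $f=\chi(v)$, where $v\in Z_2^b$ lists the bits of $b$ cards that were never turned and $\chi$ is a colouring of $Z_2^b$ with proportions $y_m$. The colouring $\chi$ and the identities of these $b$ cards are determined by the play.*

**4.2.** Let $\Gamma_k=Z_2^{b+k}$, so that $\Gamma_k=Z_2\times\Gamma_{k-1}$. We define *decks* of rank $k$, each with an *output* in $\Gamma_k$. A deck of rank 0 consists of $b$ cards, and its output is the list of their bits.

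A deck of rank $k\geq1$ consists of $L_k$ disjoint *packs*. Pack $l$ has three parts:

- a deck of rank $k-1$, with output $v_l$;
- a *lead* card, with face $(e^l,r^l)$;
- a *key*, namely finitely many cards whose bits determine a family $(\pi_{l,r},\ r\in\mathcal R)$ of permutations of $\Gamma_k$.

The key is large enough that every family has probability at least some $\gamma_k>0$. Choose $L_k$ so that $(1-\gamma_k)^{L_k}<\theta/m$. Pack $l$ defines the permutation
$$g_l(x)=\pi_{l,r^l}\big(x+(e^l,v_l)\big),$$
and the output of the deck is $g_1\circ\cdots\circ g_{L_k}(0)$.

PROOF OF PROPOSITION 5. Take a deck of rank $m$ and a colouring of $\Gamma_m$ with proportions $y_0$, chosen as a function of $y_0$. Let $f$ be the colour of the output. Before step $j$, with $k=m-j+1$, the player maintains the following property.

4.2.A. There are a known deck of rank $k$, none of whose cards has been turned, and a known colouring $\chi$ of $\Gamma_k$ with proportions $y_{j-1}$, such that $f$ is the colour under $\chi$ of the output of this deck.

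He examines the packs of this deck in order. On reaching pack $l$ he knows $g_1,\dots,g_{l-1}$, and he turns the key. Call the pack *suitable* if, for all $e$ and $r$, the colouring
$$\chi\circ g_1\circ\cdots\circ g_{l-1}\circ\pi_{l,r}$$
has proportions $y_{j-1}+(-1)^ew_j(r)$ on $\{e\}\times\Gamma_{k-1}$. Some family of permutations has this property, because the required numbers of points of each colour are nonnegative integers with the correct sums. The pack is therefore suitable with conditional probability at least $\gamma_k$.

If the pack is not suitable, he turns the rest of it and goes on. If no pack is suitable, he gives up. This has probability less than $\theta/m$.

If pack $l$ is suitable, he turns all the later packs and learns
$$g_{l+1}\circ\cdots\circ g_{L_k}(0)=(o,x)\in Z_2\times\Gamma_{k-1}.$$
He selects the lead card of pack $l$ and the bit $o$. After 4.1.C,
$$f=\chi\circ g_1\circ\cdots\circ g_{l-1}\circ\pi_{l,r_j}(e_j,\ x+v_l).$$
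As a function of $v_l$, the right side is a known colouring with proportions $y_j$. The deck inside pack $l$ is untouched, so 4.2.A holds for the next step. After step $m$ it is the assertion of the proposition. □

## 5. Approximating martingales.

**5.1.** Condition 3.1.A is in force throughout this section. Vectors indexed by colours carry the $\ell^1$ norm. The arms used below may be taken from any prescribed infinite set.

PROPOSITION 6. *Let $J\subset(s,t]$ be a finite union of intervals. Let $Y$ be a martingale on $[s,t]$, with values in the probability vectors on $\{1,\dots,N\}$, that is constant on each interval of $[s,t]\setminus J$. Given $\varepsilon>0$, there exist*

- *an allocation $c$ that vanishes off $J$, uses finitely many arms and satisfies $\sum_i\int c_i^2\,du\le\varepsilon$;*
- *a finite-valued $F_s$-measurable $\eta$;*
- *a colour $f$ that is a Borel function of $\eta$ and these arms,*

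*such that*
$$E\,\big|P(f=\cdot\mid F_\infty)-Y_t\big|<\varepsilon. \tag{5.1}$$

PROOF. Let $\theta=\min(\varepsilon,1)/10$ and $\delta=\theta/8N$. Put $\tilde Y=(1-\theta)Y+\theta/N$, so that every coordinate of $\tilde Y$ is at least $8\delta$. By 3.1.A, $d\tilde Y=H\,dB$, where $H$ vanishes off $J$ and its columns sum to zero.

Approximate $H$ by a bounded elementary predictable process. Refine the partition, and then delete a short initial piece from each of its intervals. We obtain consecutive intervals $I_1',I_1,\dots,I_m',I_m$ in $J$, where $I'_j$ is the deleted piece. We also obtain bounded matrices $H_j$ with zero column sums, known at the beginning of $I_j'$.

Let $\Delta_j$ be the increment of $B$ over $I_j$, and let $t_j$ be the end of $I_j$. By Doob's inequality and the continuity of $B$, we can arrange that $\tilde Y_{t_m}=\tilde Y_t$ and that, with probability greater than $1-\theta$,
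$$\Big|\tilde Y_s+\sum_{l\le j}H_l\Delta_l-\tilde Y_{t_j}\Big|<\delta\quad\text{and}\quad|H_j\Delta_j|<\delta\qquad\text{for all }j. \tag{5.2}$$

Next we discretize. Let $\mathcal R$ be a finite Borel partition of the half-space $\{x\in R^p:x_1>0\}$, with a point $z(r)$ chosen in each cell $r$. The *face* of a vector $x$ is the pair $(e,r)$ such that $(-1)^ex\in r$. Changing $x$ to $-x$ changes only the bit.

Let $(e_j,r_j)$ be the face of $|I_j|^{-1/2}\Delta_j$. Round $\tilde Y_s$ to a mixture $y_0$. Round $|I_j|^{1/2}H_jz(r)$ to a vector $w_j'(r)\in2^{-b}Z^N$ with zero sum. If $\mathcal R$ is fine enough and $b$ is large enough, then with probability greater than $1-\theta$,
$$|y_0-\tilde Y_s|+\sum_j\big|(-1)^{e_j}w_j'(r_j)-H_j\Delta_j\big|<\delta. \tag{5.3}$$

Define recursively $w_j(r)=w_j'(r)$ if both $y_{j-1}\pm w_j'(r)$ are mixtures, and $w_j(r)=0$ otherwise. Define $y_j$ as in 4.1.C. Suppose that (5.2) and (5.3) hold. By induction, every coordinate of $y_{j-1}$ exceeds $6\delta$, while $|w_j'(r_j)|<2\delta$. Hence $w_j(r_j)=w_j'(r_j)$ for all $j$, and $|y_m-\tilde Y_t|<2\delta$. Altogether,
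$$E|y_m-Y_t|\le2\delta+2\theta+4\theta<7\theta. \tag{5.4}$$

Now play the game of Section 4 against the splits $w_j$. Let $K$ be the number of cards in Proposition 5, and put $\tau=\varepsilon/K$. Assign an arm to each card, and let the face of the card be that of $\tau^{-1/2}W_i(\tau)$.

Divide each $I_j'$ into $K$ equal slots. To turn a card in 4.1.B, pull its arm throughout the next slot, with the constant positive gain that advances its clock by $\tau$. Its face is then that of a fresh normalized increment of $B$. To carry out 4.1.C, pull the selected arm throughout $I_j$ with gain $(-1)^o(\tau/|I_j|)^{1/2}$. Its face is then $(e_j+o,r_j)$, as required. No arm is pulled twice, so the total clock time is at most $\varepsilon$.

Take $\eta=y_0$, and take $f$ from Proposition 5. The play is $F_\infty$-measurable. The arms that were never pulled equal the corresponding $\beta_i$, which are independent of $F_\infty$. Therefore $P(f=\cdot\mid F_\infty)=y_m$ unless the player gives up. Together with (5.4), this bounds the left side of (5.1) by $9\theta$. □

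If $\xi$ is an $F_\infty$-measurable colour, then (5.1) gives
$$P(f\ne\xi)<1-EY_t(\xi)+\varepsilon. \tag{5.5}$$
In particular, let $\xi$ be $F_t$-measurable, and take $J=(s,t]$ and $Y_u=P(\xi=\cdot\mid F_u)$. Then $P(f\neq\xi)<\varepsilon$. Thus new arms can carry us across any time interval, provided they are given the whole of it.

**5.2.** On the intervals of 3.1.B, an arbitrarily small fraction of the time is enough. For $J\subset(s,t]$, write $B^J$ for the process $\int_s^u1_{J^c}\,dB$, $s\le u\le t$.

PROPOSITION 7. *Let $h$ be predictable with $\int_s^t|h|^2du<\infty$, and let $X=B+\int h\,du$. Let $E$ be an event on which $F_u$ and $F_s\vee\sigma\{X_v-X_s:s\le v\le u\}$ have the same trace, for each $u\in[s,t]$. Let $\xi$ be finite-valued and $F_t$-measurable, and let $\lambda,\varepsilon\in(0,1)$.*

*Then there are a finite union of intervals $J\subset(s,t]$ of length $\lambda(t-s)$, an allocation $c$ and a variable $\eta$ as in Proposition 6, and a Borel function $\Phi$ of $\eta$, $B^J$ and the arms used by $c$, such that*
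$$P(E\cap\{\xi\ne\Phi\})<\varepsilon .$$

PROOF. Put $\theta=\varepsilon/8$ and $\kappa=\theta^3/4$. Approximate $h$ by a finite-valued elementary predictable process on a dyadic grid of $[s,t]$. On $E$, each of its values is a function of $F_s$ and the earlier increments of $X$, and so is $\xi$. Approximate these functions in probability by functions of finitely many variables. We obtain

- a grid $s=t_0<\dots<t_m=t$ of constant mesh $\ell$, with increments $x_j=X_{t_j}-X_{t_{j-1}}$;
- a finite-valued $F_s$-measurable $\eta$;
- a process $h^0$ equal on $(t_{j-1},t_j]$ to a bounded function $h^0_j(\eta,x_1,\dots,x_{j-1})$;
- a finite-valued function $\Psi$.

With $g=h-h^0$, they can be chosen so that
$$P\Big(E\cap\Big\{\int_s^t|g|^2du\ge\frac{\lambda\kappa}2\Big\}\Big)<\theta,\qquad P\big(E\cap\{\xi\ne\Psi(\eta,x_1,\dots,x_m)\}\big)<\theta. \tag{5.6}$$

Let $J_j=(t_j-\lambda\ell,t_j]$ and $J=\bigcup_jJ_j$. We move the residual drift $g$ onto $J$. Put $\tilde g=0$ off $J$, and
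$$\tilde g_u=g_u+\frac1{\lambda\ell}\int_{t_{j-1}}^{t_j-\lambda\ell}g_v\,dv,\qquad u\in J_j .$$
This process is predictable. By the Cauchy–Schwarz inequality, $\int|\tilde g|^2du\le(2/\lambda)\int|g|^2du$. With $V_j=\int_{J_j}(dB+\tilde g\,du)$ we have
$$x_j=B^J_{t_j}-B^J_{t_{j-1}}+V_j+\ell\,h^0_j(\eta,x_1,\dots,x_{j-1}).$$
Hence $x_1,\dots,x_m$ are functions of $\eta$, $B^J$ and $V=(V_j)$. Consequently there are a finite-valued function $\psi$ and a function $\Phi_0$ with
$$P\big(E\cap\{\xi\ne\Phi_0(\eta,B^J,\psi(V))\}\big)<2\theta. \tag{5.7}$$

It remains to produce $\psi(V)$ from new arms. Let $Z$ be the stochastic exponential of $-\int_s^\cdot\tilde g\,dB$, stopped at the first time $\rho$ at which $|Z-1|$ reaches $\theta$ or $\int|\tilde g|^2du$ reaches $\kappa$. Then $E(Z_t-1)^2\le4\kappa$, so $P(|Z_t-1|\ge\theta)\le\theta$.

Let $V'$ be the vector of increments of $B'=B+\int\tilde g1_{[s,\rho]}\,du$ over the intervals $J_j$. By (5.6),
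$$P(E\cap\{V'\ne V\})<2\theta. \tag{5.8}$$
Under $P'=Z_t\cdot P$, the process $B'$ is a Brownian motion. Therefore $P'(\psi(V')=v\mid F_u)$ is constant in $u$ off $J$, as is $Z$.

Take as colours the values of $\psi$ and one extra symbol $\partial$. Define
$$Y_u(v)=\frac{Z_u}{1+\theta}\,P'(\psi(V')=v\mid F_u),\qquad Y_u(\partial)=1-\frac{Z_u}{1+\theta}.$$
This is a $P$-martingale with values in the probability vectors, and it is constant off $J$. Moreover $Y_t(\psi(V'))=Z_t/(1+\theta)\ge1-2\theta$.

Apply Proposition 6 with $\theta$ in place of $\varepsilon$, adjoining its initial variable to $\eta$. By (5.5), $P(f\ne\psi(V'))<3\theta$. Together with (5.7) and (5.8), this shows that $\Phi=\Phi_0(\eta,B^J,f)$, defined arbitrarily when $f=\partial$, differs from $\xi$ on a part of $E$ of probability less than $7\theta$. □

## 6. Proof of the main theorem.

**6.1.** Let $\xi$ be finite-valued and measurable with respect to some $F_t$. Define $O(\xi,\varepsilon)$ to be the set of $c\in\mathcal C$ such that
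$$P(\xi\ne\Phi(W^c))<\varepsilon$$
for some finite-valued Borel $\Phi$.

LEMMA 8. *The set $O(\xi,\varepsilon)$ is open.*

PROOF. Let $c^k\to c$. Along a subsequence, almost surely, $M_i^k\to M_i$ and $T_i^k\to T_i$ for every $i$. The convergence is uniform on $[0,\infty]$ for $i\geq2$. It is locally uniform for $i=1$, in which case $T_1(\infty)=\infty$.

For $u=T_i^k(t)$,
$$W_i^k(u)-W_i(u)=\big[M_i^k(t)-M_i(t)\big]+\big[W_i(T_i(t))-W_i(T_i^k(t))\big].$$
Beyond the range of $T_i^k$, the second formula in (2.1) applies. By the continuity of $W_i$ and $\beta_i$, it follows that $W_i^k\to W_i$ locally uniformly. Thus $W^{c^k}\to W^c$ in probability.

All these variables have the same law. By Lusin's theorem, $\Phi(W^{c^k})\to\Phi(W^c)$ in probability for every finite-valued Borel $\Phi$. □

**6.2.** Call $c$ *simple* if there is a grid $0=t_0<\dots<t_m=t^*$ with the following properties. After $t^*$, $c=e_1$. On $(t_{j-1},t_j]$, $c$ pulls arm $\iota_j$ with gain $\gamma_j\ne0$, where $(\iota_j,\gamma_j)$ is finite-valued and $F_{t_{j-1}}$-measurable.

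Simple allocations are dense in $\mathcal C$. To see this, approximate $c-e_1$ by a finite-valued elementary process with finitely many nonzero coordinates. Add $e_1$ back and keep only the coordinate of largest modulus, which at most doubles the error. Finally, replace zero gains by small ones.

PROPOSITION 9. *Under 3.1.A and 3.1.B, the set $O(\xi,\varepsilon)$ is dense.*

PROOF. Let $c$ be simple, with $t^*$ so large that $\xi$ is $F_{t^*}$-measurable. Let $\gamma$ bound the absolute values of its gains. Since $\varepsilon$ may be decreased, it suffices to find $c'\in O(\xi,\varepsilon)$ with $\|c'-c\|^2<\varepsilon$.

We first choose the grid. Replace each $U_a$ by $U_a\wedge(t^*+1)$. Since $U_a$ is predictable, it is approached from below by stopping times that are strictly smaller than $U_a$ on $\{U_a>0\}$. By 3.1.B we can pick $a_0$, and such times $U_a'$, so that the intervals $[S_a,U_a')$, $a\le a_0$, cover $[0,t^*]$ up to a set of expected length less than $\varepsilon/4\gamma^2$.

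Refine the grid of $c$, keeping the notation $t_j$. Put
$$D_j=\{S_a\le t_{j-1}<U_a'\text{ for some }a\le a_0\},\qquad E_j=D_j\cap\{t_j<U_{a(j)}\},$$
where $a(j)$ is the least index that witnesses $D_j$. If the mesh and $\lambda$ are small enough, then
$$P\Big(\bigcup_j(D_j\setminus E_j)\Big)<\frac\varepsilon2,\qquad\gamma^2\Big(\lambda t^*+\sum_j(t_j-t_{j-1})P(D_j^c)\Big)<\frac\varepsilon2. \tag{6.1}$$
Indeed, the first event forces $0<U_a-U_a'\le\max_j(t_j-t_{j-1})$ for some $a\le a_0$. The sum in the second inequality is the expectation of a Riemann sum for the uncovered length. Fix the grid and $\lambda$.

The allocation $c'$ will have the following form on $(t_{j-1},t_j]$.

6.2.A. On $D_j^c$, the whole interval is given to new arms.

6.2.B. On $D_j$, a nonrandom finite union of intervals $J_j$, of relative length $\lambda$, is given to new arms. Off $J_j$, $c'=c$.

After $t^*$, $c'=e_1$. Whatever the sets $J_j$ and the use made of the new arms, the clock of arm $\iota_j$ at time $t_{j-1}$ reads
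$$\tau_j=(1-\lambda)\sum_{k<j}1_{D_k\cap\{\iota_k=\iota_j\}}\,\gamma_k^2\,(t_k-t_{k-1}).$$
Thus $\omega_j=(1_{D_j},\iota_j,\gamma_j,\tau_j)$ is already defined. It is finite-valued and $F_{t_{j-1}}$-measurable. On $D_j$, for $t_{j-1}\le u\le t_j$, we shall have
$$B^{J_j}_u=\gamma_j^{-1}\Big[W_{\iota_j}\big(\tau_j+\gamma_j^2\,|(t_{j-1},u]\setminus J_j|\big)-W_{\iota_j}(\tau_j)\Big]. \tag{6.2}$$

We now specify $c'$ backward in time, starting from $\xi_m=\xi$. Suppose that a finite-valued $F_{t_j}$-measurable $\xi_j$ has been defined. On $(t_{j-1},t_j]$ make two constructions, each with error $\varepsilon/4m$ and each with arms not used elsewhere.

First, apply Proposition 6 to the conditional law of $\xi_j$, with $J$ the whole interval. Call its initial variable $\eta_j$, and use its allocation on $D_j^c$.

Second, apply Proposition 7 to $\xi_j$ and the event $E_j$, with $h=h_{a(j)}1_{D_j}$. Its hypothesis holds by 3.1.B, because $D_j$ and $a(j)$ are $F_{t_{j-1}}$-measurable. This gives $J_j$ and an initial variable $\eta_j'$. Use its allocation on $D_j$.

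Restricting an allocation to an event of $F_{t_{j-1}}$ does not change its arms on that event. Put $\xi_{j-1}=(\omega_j,\eta_j,\eta_j')$. By (5.5), Proposition 7 and (6.2), there is a Borel $\Phi_j$, with the same range as $\xi_j$, such that
$$P\big(\{\xi_j\ne\Phi_j(\xi_{j-1},W^{c'})\}\setminus(D_j\setminus E_j)\big)<\varepsilon/2m .$$
This remains true however the earlier intervals are treated later in the induction.

The variable $\xi_0$ is constant, since $F_0$ is trivial. Composing $\Phi_1,\dots,\Phi_m$ and using (6.1), we find that $c'\in O(\xi,\varepsilon)$. The new arms use clock time at most $\varepsilon/4$ in all, so (6.1) also gives $\|c'-c\|^2<\varepsilon$. □

**6.3.** PROOF OF THEOREM 2. Choose countably many events of $\bigcup_tF_t$ that generate $F_\infty$. By Lemma 8 and Proposition 9, the sets $O(1_A,1/k)$ are open and dense, for each of these events $A$ and each $k\geq1$.

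The set of $c$ for which $\{t\le k,\ c=0\}$ has $dt\times P$-measure less than $1/k$ is also open, and it contains the simple allocations. By Baire's theorem, the intersection of all these sets is a dense $G_\delta$. For $c$ in it, $c\ne0$ almost everywhere and $F_\infty\subset\sigma(W^c)$. Proposition 1 completes the proof. □

## 7. The number of arms.

**7.1.** We now show that each additional arm produces new filtrations.

THEOREM 10. *For each $m\in\{2,3,\dots,\infty\}$ there is a strategy $T$ for $m$ one-dimensional arms with the following properties.*

*(i) The filtration $F_t=G(T(t))$ satisfies 3.1.A and 3.1.B, with $B=\sum_iW_i(T_i)$.*

*(ii) Let $d<m$ be finite. On no extension of the probability space is there a time change of $d$ arms, of any finite dimensions, whose filtration contains $F$ and has $B$ as a Brownian motion.*

*In particular, $F$ is generated by $m$ Brownian clocks and not by fewer.*

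For $n\ge1$, let $m_n$ be the largest integer $j\le m$ with $j^{j+2}\le n$. Put
$$Q_n=2^{n^2},\qquad L_n=m_n^{m_n+1}n^2,\qquad k_n=4\big(1+(n+1)^3\big).$$
Then $m_n\uparrow m$ and $m_nL_n\le n^3$. Let $K_n$ be the field with $Q_n$ elements.

There are maps $\varphi_{n,1},\dots,\varphi_{n,L_n}$ from $K_n$ to $\{1,\dots,m_n\}$ such that, on each set of at most $m_n$ elements, one of the maps is injective. Indeed, maps chosen at random fail on a given set of $m_n$ elements with probability at most $\exp(-L_nm_n^{-m_n})=\exp(-m_nn^2)$. There are at most $2^{m_nn^2}$ such sets.

*Stage $n$* of the strategy is the time interval $(2^{-n},2^{1-n}]$, divided into $1+m_nL_n$ equal slots. In each slot one arm is pulled at unit speed. Its increment is converted into a uniform *symbol* in $K_n$, by means of a fixed partition of the line. The first slot goes to arm 1, and its symbol is called $a_n$. The other slots form $L_n$ rounds. In each round, each of the arms $1,\dots,m_n$ is pulled once.

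Let $\xi_n$ consist of $a_n$ and the other symbols of stage $n$, indexed by round and arm. The clocks are nonrandom at the start of every round. So $\xi_n$ is a function of the increments of $W$ over fixed intervals, whatever the order within the rounds.

The variable $\xi_{n+1}$ takes at most $Q_n^{k_n}$ values. We may therefore code it injectively by a polynomial $P_n$ over $K_n$ of degree less than $k_n$. Put $z_n=P_n(a_n)$. The strategy is completed by the following rule.

7.1.A. In round $l$ of stage $n$, arm $\varphi_{n,l}(z_n)$ is pulled last, and the others are pulled in increasing order. After time 1, only arm 1 is pulled.

Let $F$ be the usual augmentation of the filtration of the processes $W_i(T_i)$. Every decision uses only increments already seen. Hence $B$ is an $F$-Brownian motion, and Proposition 1 gives $F_t=G(T(t))$; the unused parts of the arms serve as the $\beta_i$.

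For $0<s<t$, $F_t$ is generated by $F_s$ and the increments of $B$ on $[s,t]$. This gives 3.1.B. It also represents each $\xi\in L^2(F_\infty)$ as $E(\xi\mid F_s)$ plus a stochastic integral. The $\sigma$-field $F_0$ is trivial by Kolmogorov's zero-one law, since different stages use disjoint increments of $W$. Letting $s\downarrow0$ gives 3.1.A, and (i) is proved.

**7.2.** Suppose that (ii) fails. From now on, $W$, $G$ and $T$ denote the $d$ arms, their filtration and the supposed time change. All the variables of Section 7.1 are then functions of $W$.

Fix $\delta>0$, and let $W^+$ be the increments of all the arms after time $\delta$. *Replicas* are copies $W^r$ of $W$ that share $W^+$ and have independent initial segments on $[0,\delta]$. A superscript $r$ indicates that a function of $W$ is evaluated at $W^r$.

LEMMA 11. *Let $S$ be a stopping point, and let $x$ be a finite-valued $G(S)$-measurable variable. Let $\alpha$ be a function of $W$ that is uniform on a set of $Q$ elements, conditionally on $G(S)$. For each pair of values of $x$, let $\Lambda(\cdot,\cdot)$ be a set of at most $k$ elements. Then, for $d+1$ replicas,*
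$$P\big(\alpha^r\in\Lambda(x^r,x^{r'})\text{ for all }r\ne r'\big)\le(d+1)\,d\,k\,Q^{-1/d}.$$

PROOF. In each of the $d$ coordinates, at most one replica has an $S^r_i$ strictly smaller than all the others. Some replica is therefore a strict minimizer in no coordinate. It suffices to bound by $dkQ^{-1/d}$ the probability that the stated event occurs and that replica 0 has this property.

Let $\mathbf W_i=(W_i^r)_r$, and let $H(s)$ be the multiparameter filtration of $\mathbf W_1,\dots,\mathbf W_d$. These processes are independent and have independent increments, and every $S^r$ is a stopping point for $H$. Write $\zeta_i$ for the increments of $\mathbf W_i$ after $S_i^0$.

The argument for 2.1.A shows that, given $H(S^0)$, the $\zeta_i$ are independent, the law of $\zeta_i$ depends only on $S_i^0$, and $\theta_{S^0}W^0$ is a copy of $W$. Since $\alpha^0$ is a function of $G^0(S^0)$ and $\theta_{S^0}W^0$, it is uniform given $H(S^0)$.

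For each $i$, put
$$\Lambda_i=\bigcup\big\{\Lambda(x^0,x^r):r\ne0,\ S_i^r\le S_i^0\big\}.$$
This set has at most $dk$ elements. On the event under consideration, $\alpha^0\in\Lambda_i$ for every $i$.

We claim that $\Lambda_i$ is measurable with respect to $K=H(S^0)\vee\sigma(\zeta_j,\ j\ne i)$. Let $H^i(u)$ be generated by $\mathbf W_i$ up to time $u$ and the entire paths of the other $\mathbf W_j$. Each $S_i^r$ is a stopping time of $H^i$, and $x^r$ is $H^i(S_i^r)$-measurable. Hence $\Lambda_i$ is $H^i(S_i^0)$-measurable. Now $K\subset H^i(S_i^0)\subset K\vee\sigma(\zeta_i)$, and the conditional law of $\zeta_i$ given $H^i(S_i^0)$ depends only on $S_i^0$. The claim follows from 2.1.B.

We use the Loomis–Whitney inequality for product measures [12]: if $\zeta_1,\dots,\zeta_d$ are independent and the event $A_i$ does not depend on $\zeta_i$, then $P(\bigcap_iA_i)^{d-1}\le\prod_iP(A_i)$. Conditionally on $H(S^0)$, it gives for each value $a$
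$$P\Big(\alpha^0=a,\ a\in\bigcap_i\Lambda_i\Big)^d\le\frac1Q\prod_iP(a\in\Lambda_i).$$
For $d=1$ this is immediate, since $\Lambda_1$ is then $H(S^0)$-measurable. Take $d$th roots and sum over $a$. By Hölder's inequality, the sum is at most $Q^{-1/d}\prod_i(E|\Lambda_i|)^{1/d}\le dkQ^{-1/d}$. □

**7.3.** Let $n$ be so large that $m_n>d$, and take $d^2+1$ replicas. Let $A_n$ be the event that the $\xi_n^r$ are all equal while the $\xi_{n+1}^r$ are pairwise distinct. On $A_n$, either $d+1$ of the $z_n^r$ are equal or $d+1$ of them are pairwise distinct.

In the first case, the common value of $a_n$ is a root of the nonzero polynomial $P_n^r-P_n^{r'}$, for every pair among these $d+1$ replicas. Apply Lemma 11 with $S=T(2^{-n})$, $x=\xi_{n+1}$ and $\alpha=a_n$. Take for $\Lambda$ the set of roots, or the empty set if the two polynomials coincide. Here $k=k_n$.

In the second case, there is a round $l$ in which the $d+1$ replicas leave pairwise different arms for last. The last symbol of each replica has then been seen by each of the others before its own last slot. Apply Lemma 11 at the start of the last slot of round $l$. Let $x$ record the omitted arm and the symbols already seen in the round, and let $\alpha$ be the last symbol. Here $k=1$, with $\Lambda$ empty if the omitted arms coincide.

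In both cases $\alpha$ is conditionally uniform, because it is read from a future increment of $B$. Summing over the sets of replicas and the rounds, we get
$$P(A_n)\le C_d\,(k_n+L_n)\,Q_n^{-1/d}=:\varepsilon_n^{\,d^2+1}. \tag{7.1}$$
The numbers $\varepsilon_n$ do not depend on $\delta$, and they decrease faster than any geometric sequence.

**7.4.** PROOF OF THEOREM 10(ii). Fix $n$ with $m_n>d$ and $\sum_{j\ge0}d^{2j}\varepsilon_{n+j}<1/4$. As $\delta\downarrow0$, $\sigma(W^+)$ increases to $\sigma(W)$. We can therefore fix $\delta$ so that
$$E\max_vP(\xi_n=v\mid W^+)>3/4 .$$
Since $T(t)\to0$ as $t\downarrow0$, there is a $t_0>0$ such that $D=\{T(t_0)\le(\delta,\dots,\delta)\}$ has probability greater than $1/2$. Put
$$\mu_j=\max_vP(D\cap\{\xi_j=v\}\mid W^+).$$
Then $E\mu_n>1/4$.

If $2^{1-j}\le t_0$, the event $D\cap\{\xi_j=v\}$ belongs to $G(\delta,\dots,\delta)$ and is independent of $W^+$. Hence $\mu_j\le1/Q_j$ for all large $j$.

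Given $W^+$, the replicas are independent. Let $v$ attain the maximum in $\mu_j$, and draw the $d^2+1$ replicas one after another. Each has conditional probability at least $\mu_j-d^2\mu_{j+1}$ of lying in $D$, having $\xi_j=v$, and avoiding the values of $\xi_{j+1}$ drawn before it. Thus
$$P(A_j\mid W^+)\ge(\mu_j-d^2\mu_{j+1})_+^{\,d^2+1}.$$
By (7.1) and Jensen's inequality, $E\mu_j\le d^2E\mu_{j+1}+\varepsilon_j$ for $j\ge n$. Iterating, and using $d^{2j}/Q_{n+j}\to0$, we obtain
$$E\mu_n\le\sum_{j\ge0}d^{2j}\varepsilon_{n+j}<1/4 .$$
This contradicts $E\mu_n>1/4$. □

## 8. Future research.

**8.1.** We do not know whether 3.1.B can be omitted from Theorem 2. It enters only through Proposition 7, which limits the time that must be taken away from an existing allocation. A test case is a diffusion whose covariance is rough at every point.

**8.2.** Theorem 10 shows that the least number of clocks is an invariant of filtrations which takes every value $1,2,\dots,\infty$. It would be interesting to compute it for natural classes. In particular, we have not determined whether a bounded number of clocks suffices in Corollary 3.

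**8.3.** The strategy of [18] follows an index, whereas those of Theorem 2 depend on the past in a complicated way. For Markov processes one would like a strong solution given by a rule as explicit as following the leader.
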